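# Short Steps or Long Memory: How Many Hamiltonians Does a Gradient-Trained Warm Start Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative warm starts train a variational circuit along a path $H_0+xH_1$. The loss-variance guarantee of Puig et al. asks, for both VQE and Meta-VQE, for steps that shrink as $1/\kappa$, where $\kappa$ is the ratio of spectral width to gap. We study how far this condition can be relaxed if the aim is to reach the ground state. We assume exact gradients and expectation values, and an ansatz that prepares the ground states along a smooth, nondegenerate branch. For VQE trained by gradient descent from the previous parameters, at most a polylogarithmic factor can be gained in the worst case. We construct a local spin ladder with product ground states on which one longer step, anywhere in the first half of an increasing schedule, leaves the final fidelity below $1/3$. Success there takes $\widetilde\Omega(\kappa)$ Hamiltonians and $\widetilde\Omega(\kappa^2)$ updates. An adaptive schedule attains both exponents, improving the previous bounds of $\kappa^2$ and $\kappa^3$. For Meta-VQE the step condition can be removed, provided $d$ encoding functions describe the branch to inverse-polynomial accuracy. A preconditioned gradient method then learns the whole path from at most $3d$ Hamiltonians.

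## I. Introduction

A natural way to prepare a difficult ground state is to start from an easy one and deform the Hamiltonian gradually. In the variational version of this idea, each optimization begins where the previous one ended [3, 4]. The main design choice is how far to move between two optimizations.

Puig, Casas, Cervera-Lierta, Holmes and Pérez-Salinas [1] approach this choice through barren plateaus. They bound the loss variance around the previous solution when the step is at most of the order of the gap divided by the energy scale. One theorem covers both the Variational Quantum Eigensolver (VQE) and Meta-VQE [5], which keeps all earlier Hamiltonians in its loss. They describe the step condition as a worst-case bound that may be loose, and illustrate the role of the gap with a level crossing. A level crossing, however, does not tell us how short the steps must be when the gap is small but open.

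In this work, we answer that question for gradient-based training, with convergence as the criterion. For VQE, the inverse-gap number of steps in Ref. [1] is both necessary and sufficient, up to logarithms and ansatz-dependent factors. Sufficiency depends on where the steps are placed, and equal steps of that size can fail on three qubits. Meta-VQE receives the more restrictive condition in Ref. [1], yet with expressive encodings it needs no such condition.

The lower bound rests on a spin system that behaves like a gearbox driving a load through a clutch. It has no level crossing, and a layer of single-qubit rotations prepares every ground state. If the gearbox is turned too abruptly, the clutch slips, and no amount of further training repairs it.

## II. Preliminaries

### A. Variational Quantum Eigensolver and Meta-VQE

Let $H(x)=H_0+xH_1$ with $x\in[0,1]$ and ground energy $E_0(x)$. As in Ref. [1], we take

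$$
|\psi(\theta)\rangle=\prod_{j=1}^M V_je^{-i\theta_jP_j}|\psi\rangle,\qquad \mathcal L(\theta,x)=\langle\psi(\theta)|H(x)|\psi(\theta)\rangle ,
$$

with fixed unitaries $V_j$ and Hermitian $P_j$ satisfying $P_j^2=1$. We write $\|\cdot\|_s$ for the largest minus the smallest eigenvalue, and $|\cdot|$ for the Euclidean norm.

In Meta-VQE, each parameter is multiplied by an encoding function of $x$. We consider circuits that repeat each generator $d$ times in a row, so that the total angles are $\Theta g(x)$. Here $\Theta\in\mathbb R^{M\times d}$ is trained, and $g:[0,1]\to\mathbb R^d$ is continuous with $|g|\le1$. Up to normalization, the loss at step $k$ is

$$
\mathcal L_k(\Theta)=\sum_{j\le k}\mathcal L(\Theta g(x_j),x_j).
$$

### B. Regular instances

We use the assumptions of the convergence theorem of Ref. [2].

**Definition 1.** An instance is *regular*, with known constants $W,\Delta,\gamma>0$, if for all $x\in[0,1]$:

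1. $\|H(x)\|_s\le W$ and $\|H_1\|_s\le W$.
2. The ground state is unique, with gap at least $\Delta$.
3. It is prepared by a $C^1$ branch $\theta^*(x)$, and $\theta^*(0)$ is known.
4. At $\theta^*(x)$, the quantum metric is at least $\gamma$. That is, the part of $\partial_a|\psi(\theta)\rangle$ orthogonal to $|\psi(\theta)\rangle$ has squared norm at least $\gamma|a|^2$ for every direction $a$.

Necessarily $\gamma\le1$. We set

$$
\kappa=\frac W\Delta\ge1,\qquad \mu=\gamma\Delta,\qquad \rho=\frac1{2M}\sqrt{\frac\gamma\kappa},\qquad \eta_0=\frac1{4MW}.
$$

### C. Iterative methods

**Definition 2.** A *run* of iterative VQE starts at $\theta^*(0)$ and follows a schedule $0=x_0<\dots<x_K=1$. Step $k$ adds a perturbation from $[-r,r]^M$ and then makes $T_k\ge1$ updates

$$
\theta\leftarrow\theta-\eta\nabla\mathcal L(\theta,x_k),\qquad 0<\eta\le\eta_0 .
$$

The $x_k$ and $T_k$ may be chosen adaptively.

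The perturbation models the hypercube initialization of Ref. [1], and $r=0$ is the protocol of Ref. [2]. Gradients and expectation values are exact throughout.

## III. Main results

### A. Overview

Variance bounds for warm starts [1, 6, 7] certify that the landscape is not flat, but do not say where the optimizer goes. Harwood et al. [4] showed that a nondegenerate branch is isolated from other minima, without quantifying the allowed step. The variational adiabatic theorem of Ref. [8] assumes a convex neighborhood of the solution.

The closest result is that of Žunkovič, Ballarin, Wright and Lubasch [2]. For regular instances, they prove convergence with $O((M\kappa/\gamma)^2)$ Hamiltonians and $O((M\kappa/\gamma)^3)$ updates. Lower bounds are known for adiabatic evolution itself [10], but they do not apply to variational training.

The table compares powers of $\kappa$, omitting logarithms and factors of $M$, $\gamma$ and $d$.

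| Method | Hamiltonians | Updates |
|---|---|---|
| VQE, equal steps [2] | $\kappa^2$ | $\kappa^3$ |
| VQE, equal steps (Theorems 2, 3) | $\kappa^{3/2}$, tight | $\kappa^{5/2}$ |
| VQE, best schedule (Theorems 1, 2) | $\kappa$, tight | $\kappa^2$, tight |
| Meta-VQE, expressive encodings (Theorem 4) | $1$ | $\kappa$ |

Several of our tools are borrowed:

- The local analysis is a standard argument for nonlinear least squares, as in Ref. [11].
- The bound on ground-state speed in terms of $E_0''$ is due to Chiang, Xu and Somma [9].
- Choosing steps from the curvature of a convex function follows adaptive simulated annealing [12].
- The determinant count for Meta-VQE comes from linear bandits [13].
- The gap estimate uses a borrowed-bit circuit in the style of Ref. [14] and comparison of Dirichlet forms [15].

### B. Lower bound on the number of steps

By the *product ansatz* we mean $\bigotimes_je^{-i\theta_jZ_j}|+\rangle$. Its quantum metric is the identity, so gradient descent on it coincides with natural gradient descent [16].

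**Theorem 1 (Inverse-gap steps are necessary).** *For every large $m$ there is a regular instance with the product ansatz on $M=2m+8$ qubits, $\gamma=1$ and $\kappa=\Theta(m^34^m)$. Its Hamiltonians are frustration-free and 5-local on a ladder. Every run with $r=0$ that ends with ground-state fidelity at least $1/3$ satisfies*

$$
x_k-x_{k-1}\le C\,\frac{\log^4\kappa}{\kappa}\quad\text{whenever }x_{k-1}\le\tfrac12,
\qquad\qquad \sum_kT_k\ge\frac{\kappa^2}{C\log^4\kappa},
$$

*where $C$ is an absolute constant.*

The proof is in Appendix B. The gap is exponentially small in the length of the ladder, so $M$ contributes only logarithms.

The mechanism is as follows. Each gear turns twice as fast as the one before, and the last travels a distance of about $\sqrt\kappa$. It drags a load through a coupling with two wells about $1/\sqrt\kappa$ apart. If the load lags by much more than this, the coupling falls into the wrong well. The ratio of the two lengths is the number of steps. Near $x=1$ the wells separate, which turns a small slip into a constant loss of fidelity.

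### C. A matching schedule

**Theorem 2 (Inverse-gap many steps suffice).** *Consider any regular instance, with $\eta=\eta_0$ and $r\le\rho/(4\sqrt M)$. Each of the following schedules ends every step within $\rho/4$ of $\theta^*(x_k)$, and hence with fidelity at least $63/64$.*

1. *$\lceil2M\kappa^{3/2}/\gamma\rceil$ equal steps, with $\lceil12M\kappa/\gamma\rceil$ updates each.*
2. *At most $21M\kappa/\gamma$ steps, chosen from the values of $\langle H_1\rangle$ in the trained states, with $O\big((M\kappa/\gamma)\log(2M\kappa/\gamma)\big)$ updates each.*

The proof is in Appendix C. The allowed radius $r\propto\kappa^{-1/2}$ has the same gap dependence as the variance radius of Ref. [1], whereas the tracking radius of Ref. [2] is proportional to $\kappa^{-1}$. The step size of Ref. [1], on the other hand, does not by itself ensure convergence.

**Theorem 3 (Equal steps must be shorter).** *For every small $w>0$ there is a regular three-qubit instance with the product ansatz and $\kappa=\Theta(w^{-2})$ such that every run with $r=0$ and $x_1\ge200w^3$ ends with fidelity below $1/3$. The same holds for any $r\le w$ if $\eta T_k\ge w^{-2}$ for all $k$.*

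The proof is in Appendix D. It follows that equal steps must have length $O(\kappa^{-3/2})$. A first step of length $200w^3$, with $r$ a small multiple of $w$, satisfies all hypotheses of Theorem 1 of Ref. [1]. That step already decides the failure of the run.

### D. Training Meta-VQE without a step condition

Meta-VQE can use its earlier training points to predict where the branch goes. Given $\Gamma\ge1$ and $0<\varepsilon\le\rho/2$, define

$$
R=\frac{4\Gamma}\varepsilon,\qquad A_k=R^{-4}I+\sum_{j\le k}g(x_j)g(x_j)^{\mathsf T}.
$$

Start with $x_1=0$. Let $x_{k+1}$ be the smallest $x\in[0,1]$ with $g(x)^{\mathsf T}A_k^{-1}g(x)=R^2$, and stop if there is none. At step $k$, repeat

$$
\Theta\leftarrow\Pi_k\big[\Theta-\eta_0\nabla\mathcal L_k(\Theta)A_k^{-1}\big],
$$

where $\Pi_k$ projects onto the Frobenius ball $\|\Theta\|_F\le\Gamma$ in the norm $\|V\|_k^2=\operatorname{tr}(VA_kV^{\mathsf T})$.

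**Theorem 4 (Meta-VQE).** *Consider a regular instance. Suppose that some $\Theta^*$ with $\|\Theta^*\|_F\le\Gamma$ satisfies*

$$
\max_x|\Theta^*g(x)-\theta^*(x)|\le\varepsilon_0:=\frac{\varepsilon^2}{120\,\Gamma}\sqrt{\frac{\gamma}{dM\kappa}},
$$

*and start from $\Theta_0$ with $\|\Theta_0\|_F\le\Gamma$ and $\Theta_0g(0)=\theta^*(0)$. The procedure uses at most $3d$ training points. With $O((M\kappa/\gamma)\log R)$ updates per step, its output satisfies $|\Theta g(x)-\theta^*(x)|\le\varepsilon$ for every $x\in[0,1]$.*

The proof is in Appendix E. If the encodings are linearly independent, fewer than $d$ points leave a direction of $\Theta$ that changes the output but not the training loss.

On the ladder of Theorem 1, $x$ enters only through two external fields, and their two polar angles represent the branch exactly. Meta-VQE therefore learns the entire path from **at most six** Hamiltonians and $O(\kappa\log^2\kappa)$ updates. VQE needs $\widetilde\Omega(\kappa)$ and $\widetilde\Omega(\kappa^2)$, respectively. For the product ansatz, $A_k$ is the regularized quantum metric summed over the training points, so both methods use natural gradients.

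## IV. Discussion

For VQE with gradient descent, the inverse-gap step count of Ref. [1] is the true worst-case cost. It is the product of a path length and an inverse basin width, each about $\sqrt\kappa$, and Theorem 1 shows that one local system can be extremal in both. Meta-VQE avoids this cost when its encodings are expressive enough.

The lower bounds concern convergence, and do not say that the variance is small after a long step. They also depend on the optimizer, as they must. Indeed, $\mathcal L(\theta^*(x'),x)=E_0(x')+(x-x')E_0'(x')$ has $x'$-derivative $(x-x')E_0''(x')\le0$ for $x'<x$. A downhill path to the new solution therefore always exists, and in our examples gradient descent misses it.

We have not treated momentum, shot noise, or $r>0$ in Theorem 1. The optimal dependence on $M$ and $\gamma$ also remains open.

## References

[1] R. Puig, B. Casas, A. Cervera-Lierta, Z. Holmes and A. Pérez-Salinas, arXiv:2602.06137.

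[2] B. Žunkovič, M. Ballarin, L. Wright and M. Lubasch, arXiv:2602.17612 (version of October 2026).

[3] A. García-Sáez and J. I. Latorre, arXiv:1806.02287.

[4] S. M. Harwood et al., ACM Trans. Quantum Comput. **3**, 1 (2022).

[5] A. Cervera-Lierta, J. S. Kottmann and A. Aspuru-Guzik, PRX Quantum **2**, 020329 (2021).

[6] R. Puig, M. Drudis, S. Thanasilp and Z. Holmes, PRX Quantum **6**, 010317 (2025).

[7] H. Mhiri et al., arXiv:2502.07889.

[8] M. Hibat-Allah et al., Nat. Mach. Intell. **3**, 952 (2021).

[9] H.-T. Chiang, G. Xu and R. D. Somma, arXiv:1311.7073.

[10] S. Boixo and R. D. Somma, arXiv:0911.1362.

[11] S. Oymak and M. Soltanolkotabi, *Overparameterized nonlinear learning: Gradient descent takes the shortest path?*, ICML (2019).

[12] D. Štefankovič, S. Vempala and E. Vigoda, J. ACM **56**(3), 18 (2009).

[13] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, NeurIPS (2011).

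[14] A. Barenco et al., Phys. Rev. A **52**, 3457 (1995).

[15] P. Diaconis and L. Saloff-Coste, Ann. Probab. **21**, 2131 (1993).

[16] J. Stokes, J. Izaac, N. Killoran and G. Carleo, Quantum **4**, 269 (2020).

## Appendix A: Preliminaries

### 1. The basin of the ground state

**Lemma 1.** *For a regular instance, let $f=\mathcal L(\theta,x)-E_0(x)$ and $a=\theta-\theta^*(x)$. Then $|\nabla f|^2\le f/\eta_0$. If $|a|\le\rho$, then also*

$$
f\ge\tfrac9{16}\mu|a|^2,\qquad \langle\nabla f,a\rangle\ge\tfrac43f ,
$$

*and an update with $\eta=\eta_0$ multiplies $|a|^2$ by at most $1-\tfrac{15}{16}\eta_0\mu$.*

*Proof.* The product rule gives $\|\partial_a\psi\|\le\sqrt M|a|$ and $\|\partial_a^2\psi\|\le M|a|^2$. Shifting $H(x)$ to have norm at most $W/2$ shows that the Hessian of $f$ has norm at most $2MW$. Since $f\ge0$ everywhere, $|\nabla f|^2\le4MWf$.

Put $\zeta(s)=(H(x)-E_0)^{1/2}|\psi(\theta^*+sa)\rangle$. Then $\zeta(0)=0$ and

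$$
\|\zeta'(0)\|\ge\sqrt\mu\,|a|,\qquad \|\zeta''\|\le\sqrt WM|a|^2\le\tfrac12\sqrt\mu\,|a|.
$$

Taylor expansion about $0$ gives $\|\zeta(1)\|\ge\frac34\sqrt\mu|a|$. Expansion about $1$ gives $\|\zeta(1)-\zeta'(1)\|\le\frac14\sqrt\mu|a|\le\frac13\|\zeta(1)\|$. The two inequalities follow, because $f=\|\zeta(1)\|^2$ and $\langle\nabla f,a\rangle=2\operatorname{Re}\langle\zeta(1),\zeta'(1)\rangle$. Finally, $|a-\eta_0\nabla f|^2\le|a|^2-\frac53\eta_0f$. ∎

### 2. Landscapes of the product ansatz

In the product ansatz, $\langle X_j\rangle=\cos2\theta_j$ and $\langle Y_j\rangle=\sin2\theta_j$. We give a qubit and its angle the same name.

Let $l=c+\sum_{j\in I}\pm\theta_j$. Let $z$ be the bit string on $I$ that marks the plus signs, and $\bar z$ its complement. Define

$$
S[l]=2^{|I|-1}|s_l\rangle\langle s_l|,\qquad |s_l\rangle=\frac{e^{-ic}|z\rangle-e^{ic}|\bar z\rangle}{\sqrt2}.
$$

Then $S[l]\succeq0$ and $\langle S[l]\rangle=\sin^2l$. If $l(\theta^*)=0$, conjugation by the circuit at $\theta^*$ turns $S[l]$ into $2^{|I|-2}(1-\mathsf T)$. Here $\mathsf T$ exchanges $z$ with $\bar z$ and fixes all other patterns.

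### 3. Invariant regions

A dot denotes the rate of change along $-\nabla\mathcal L$ at fixed $x$. An update changes an affine function $c(\theta)$ by exactly $\eta\dot c(\theta)$. Suppose some point $\theta'$ satisfies

$$
\dot c(\theta')\ge\beta,\qquad|\dot c(\theta)-\dot c(\theta')|\le c(\theta)/\eta .
$$

Then $c\ge\eta\beta$ after the update.

We obtain $\theta'$ by moving one coordinate of $\theta$ (in one case two) a distance $O(c(\theta))$ onto the face $c=0$. The second condition then holds if $\eta$ times the Lipschitz constant of $\dot c$ is small enough. To preserve a constraint $c\ge0$, it thus suffices to check the velocity at $\theta'$.

## Appendix B: Proof of Theorem 1

Throughout, $m$ is large, and $C$ denotes absolute constants that may change from line to line.

### 1. The instance

Set $N=2^m$, $w=1/N$, $b=w/5$ and $\nu=10^{-4}$. One leg of the ladder carries the qubits $q_0,\dots,q_m,v,u,t$, and the other carries primed copies. Let

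$$
\begin{aligned}
G(x)={}&-\tfrac\nu2\big(X_{q_0}+xY_{q_0}\big)-\tfrac12\big((1-b-x)X_t+bY_t\big)&&\text{(fields)}\\
&+\textstyle\sum_{j=1}^mS[q_{j-1}+q'_{j-1}-q_j]&&\text{(gears)}\\
&+\nu\,S[q_m-v]\,\big(w^2+S[q_m'-v']\big)&&\text{(spring)}\\
&+S[v-u+t]\,\big(\nu w^2+S[v'-u'-w]\big).&&\text{(clutch)}
\end{aligned}
$$

Put $H=G+G'$, where $G'$ has primed and unprimed qubits exchanged. We may take $W=9m$. Define the field angles

$$
\phi(x)=\tfrac12\arctan x,\qquad\omega(x)=\tfrac12\arg(1-b-x+ib).
$$

Thus $\omega(0)=(1+o(1))w/10$ and $\omega(1)=3\pi/8$.

Up to additive constants, the fields are multiples of $S[q_0-\phi]$ and $S[t-\omega]$, with coefficients at least $\nu$ and $b$. Every term is then positive semidefinite and has zero expectation at

$$
q_j=2^j\phi,\qquad v=N\phi,\qquad u=N\phi+\omega,\qquad t=\omega, \tag{B1}
$$

with equal primed angles. This is the branch $\theta^*(x)$. It equals $\Theta^*g(x)$ with $g=(\phi,\omega)/2$ and $\|\Theta^*\|_F\le6N$, as used in Section III D.

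### 2. The gap

**Lemma 2.** *The ground state is unique, with gap at least $\Delta=w^2/(Cm^2)$.*

*Proof.* Conjugate by the circuit at $\theta^*(x)$, and regard a vector as a function $h$ on bit strings. The state (B1) becomes the constant function. Let $\mathcal E=\langle h|H-E_0|h\rangle$, and discard the products of two $S$ operators. By Appendix A.2:

- $\sum\|h-\mathsf Th\|^2\le C\mathcal E$, summed over the gear gates and the flips of $q_0,q_0'$.
- $\|h-\mathsf Th\|^2\le CN^2\mathcal E$ for the flip of $t$, the swap of $q_m$ and $v$, the gate $110\leftrightarrow001$ on $(v,t,u)$, and their primed copies.

Read $(q_0,\dots,q_m)$ as a binary number. We first implement an increment whose carry has length $j\ge1$. Put $c_i=q_i'$ for $i<j$, and $c_j=q_j$. Let $\mathsf T_i$ be the gear gate $110\leftrightarrow001$ on $(q_i,q_i',c_{i+1})$. Define $\Lambda_0=X_{q_0'}$ and $\Lambda_{i+1}=\mathsf T_i\Lambda_i\mathsf T_i$.

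On strings with $q_0=\dots=q_{i-1}=1$ and $c_i=0$, the word $\Lambda_i$ flips exactly these $i+1$ bits. This follows by induction, since the three factors of $\Lambda_{i+1}$ act on $(q_i,q_i',c_{i+1})$ as

$$
100\to100\to110\to001\qquad\text{or}\qquad110\to001\to011\to011 .
$$

So $\Lambda_j$ performs the increment with $2j+1$ gates, each used at most twice. For $j=0$, the increment is the flip of $q_0$.

By Cauchy–Schwarz, the squared differences of $h$ across increments of carry length $j$ sum to at most $C(2j+1)\mathcal E$. Let $\mathbb E_q$ average over this register. The Poincaré inequality on a path with $2N$ vertices gives

$$
\|h-\mathbb E_qh\|^2\le Cm^2N^2\mathcal E .
$$

The same bound follows for $\|h-X_{q_m}h\|^2$, and, by conjugating with the swap, for $\|h-X_vh\|^2$. For each value of $(v,t,u)$, the flip of $u$ is a word of at most five gates, built from $X_v$, $X_t$ and the clutch gate. Hence $\|h-X_uh\|^2$ obeys the bound too. The primed leg is symmetric.

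The averages over the eight registers are commuting projections. By the triangle inequality, the squared distance from $h$ to the constants is at most $Cm^2N^2\mathcal E$. ∎

The instance is therefore regular, with $\kappa=\Theta(m^34^m)$.

### 3. Equations of motion

Since $r=0$, primed and unprimed angles stay equal. The velocity is minus the gradient of $\langle G\rangle$ restricted to this diagonal. We use the coordinates

$$
\xi_0=\phi-q_0,\quad\xi_j=2q_{j-1}-q_j\ \ (1\le j\le m),\quad\ell=q_m-v,\quad y=v-u,\quad t.
$$

Define the forces

$$
\begin{aligned}
&\sigma_0=\nu w\sqrt{1+x^2}\,\sin2\xi_0=\nu w(x\cos2q_0-\sin2q_0),\\
&\sigma_j=2^{j-m}\sin2\xi_j\quad(1\le j\le m),\\
&\sigma_{m+1}=B(\ell)=\nu\sin2\ell\,(w^2+2\sin^2\ell),\\
&Q=\sin2(y+t)\,\big[\nu w^2+\sin^2(y-w)\big],\\
&F=Q+\sin^2(y+t)\sin2(y-w).
\end{aligned}
$$

Differentiation gives

$$
\dot q_j=2^{m-j}(\sigma_j-\sigma_{j+1}),\quad\dot v=B-F,\quad\dot u=F,\quad\dot t=b\cos2t-(1-b-x)\sin2t-Q. \tag{B2}
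$$

Consequently,

$$
\begin{gathered}
\dot\xi_0=N(\sigma_1-\sigma_0),\qquad\dot\xi_j=2^{m-j}\big[4(\sigma_{j-1}-\sigma_j)+(\sigma_{j+1}-\sigma_j)\big],\\
\dot\ell=\sigma_m-2B+F,\qquad\dot y=B-2F,\qquad\dot\ell+\tfrac12\dot y=\sigma_m-\tfrac32B .
\end{gathered}\tag{B3}
$$

In these coordinates, all partial derivatives of the velocities are bounded by an absolute constant. As $\eta\le\eta_0=o(1)$, Appendix A.3 applies.

### 4. An invariant region

Near zero, $B$ is odd and increasing, and $B(8s/9)\ge(8/9)^3B(s)>\frac23B(s)$ for $s>0$. Set

$$
f_-=B(9w)<0.3\,w^3,\qquad f_+=\nu w(1+x)/\sqrt2 .
$$

Let $\ell_+$ be the small root of $B(\ell_+)=f_+$. Then $f_+=(4\nu+o(1))\ell_+^3$, so $w\ll\ell_+\ll1$. The region $\mathcal R(x)$ is defined by

$$
\begin{gathered}
|\xi_j|\le\tfrac\pi4\quad\text{and}\quad-f_-\le\sigma_j\le f_+\qquad(0\le j\le m),\\
\ell\ge-9w,\qquad-\tfrac{17}2w\le\ell+\tfrac y2\le\ell_+-\tfrac w2,\qquad y\le\tfrac{\ell_+}5,\qquad0\le t\le\tfrac{3\pi}8 .
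\end{gathered}
$$

The first line confines each $\xi_j$ to an interval whose endpoints have $\sigma_j=-f_-$ and $\sigma_j=f_+$. For $j\ge1$, it implies $|\xi_j|\le2^{-j}$. For $j=0$, it reads $-\pi/8\le q_0\le q_+(x)$ with $q_+(x)<\pi/4$. This endpoint increases with $x$, because $\sigma_0$ does at fixed $q_0$. Hence $\mathcal R(x)$, as a set of angles, grows with $x$. The initial point lies in $\mathcal R(0)$.

**Lemma 3.** *An update from a point of $\mathcal R(x)$ with $y\ge-w$ stays in $\mathcal R(x)$.*

*Proof.* At such a point $-9w\le\ell\le\ell_+$, so $-f_-\le B\le f_+$. We check each face.

- **$\sigma_j=f_+$ or $-f_-$.** The neighboring forces lie in $[-f_-,f_+]$, so $\dot\xi_j$ points inward by (B3).
- **$\ell+y/2=-17w/2$, reached by moving $\ell$.** Here $\ell\le-8w$. So $B<-\frac23f_-$ and $\sigma_m-\frac32B>0$.
- **$\ell+y/2=\ell_+-w/2$, reached by moving $\ell$.** Here $\ell\ge\frac89\ell_+$. So $B>\frac23f_+$ and $\sigma_m-\frac32B<0$.
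- **$\ell=-9w$.** Also move $y$ to $\max(y,w)$, which is allowed because $w-y\le2(\ell+9w)$ in $\mathcal R(x)$. Then $F\ge0$ and $\dot\ell\ge f_->0$.
- **$y=\ell_+/5$.** Here $F\ge(2-o(1))y^3\ge39f_+$, so $\dot y<0$.
- **$t=0$.** Here $Q\le(2+o(1))(\ell_+/5)^3\le41f_+<b$, so $\dot t>0$.
- **$t=3\pi/8$.** Here $Q\ge0$ and $\dot t=-(1-x)/\sqrt2-Q\le0$. ∎

**Lemma 4.** *The following hold for updates from points of $\mathcal R(x)$ with $y\ge-w$.*

*(a) The condition $y\ge3w/4$ is preserved.*

*(b) If $y\le3w/4$, then $\dot u\le52w^3$ and $\dot y\ge-105w^3$.*

*(c) If $x\le1/2$, the conditions $t\le w/4$ and $y\ge-w/2$ are jointly preserved.*

*Proof.* Write $s=\sin(y+t)$.

(a) At $y=3w/4$ we have $s\ge0.74w$. Thus $F\le s(0.126w^2-0.49ws)\le-w^3/6$, and $\dot y\ge w^3/3-f_->0$.

(b) Here $-2w\le y-w\le-w/4$, so $F\le10w^2|s|-0.49ws^2\le52w^3$. Now use (B2) and (B3).

(c) We have $Q\ge-10w^3$, since $Q<0$ requires $-w\le y\le y+t<0$. At $t=w/4$, therefore, $\dot t\le b-(\frac12-b)\sin\frac w2+10w^3<0$. At $y=-w/2$ with $t\le w/4$, we have $F\le-\sin\frac w2\sin^2\frac{3w}2\le-w^3$, so $\dot y>0$. ∎

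### 5. A successful run never lags in the first half

Number the iterates $i=0,1,\dots$, and let $x^{(i)}$ be the value used to update iterate $i$.

Suppose first that $y\ge-w$ at every iterate. By Lemma 3, the final point has $y=o(1)$, whereas the ground state has $y=-3\pi/8$. The errors $e_v,e_u$ in $v,u$ then differ by $3\pi/8+o(1)$. Counting both legs, the fidelity is at most

$$
(\cos e_v\cos e_u)^4\le\Big(\frac{1+\cos(3\pi/8)}2\Big)^4+o(1)<\frac14 .
$$

A run with final fidelity at least $1/3$ therefore has a first iterate $i_*$ with $y<-w$. All earlier iterates lie in $\mathcal R(x^{(i)})$. By Lemma 4(a) they have $y<3w/4$, so Lemma 4(b) applies to them.

Let $i_h$ be the first index with $x^{(i)}>1/2$. By Lemma 4(c), it exists, precedes $i_*$, and has $y\ge-w/2$. Lemma 4(b) then gives

$$
\eta(i_*-i_h)\ge w^{-2}/210. \tag{B4}
$$

Define the lag of the load,

$$
D=N\phi(x)-u=y+\ell+\sum_{j=0}^m2^{m-j}\xi_j. \tag{B5}
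$$

**Lemma 5.** *Every iterate $i_0\le i_h$ has $-Cw\le D\le Cmw$.*

*Proof.* The lower bound follows from $y\ge-w$, $\ell\ge-9w$ and $\xi_j\ge-C2^{m-j}f_-$.

For the upper bound, consider the next $\lceil w^{-2}/(300\eta)\rceil$ updates. By (B4), they end before $i_*$. During them, $u$ rises by at most $w$ and $y$ by at most $2w$. Since $B=2\dot u+\dot y$, the average of $B$ is at most $Cw^3$.

As $B\ge-f_-$, some iterate $i_1$ in the second half of this window has $B\le Cw^3$. There $\ell\le Cw$, because $B\ge\nu w^2\ell$ for $0\le\ell\le\ell_+$.

For $0\le j\le m+1$, put

$$
J_j=u+v+\sum_{p=j}^m2^{p-m}q_p .
$$

By (B2), $\dot J_j=\sigma_j$. Also $q_p=2^{p-m}q_m+\sum_{l>p}2^{p-l}\xi_l$, and the last sum has magnitude at most $2^{-p}$. Hence

$$
J_j=2u+y+\alpha_j(u+y+\ell)+O(mw),
$$

with constants $0\le\alpha_j\le4/3$. It follows that $J_j$ rises by at most $Cmw$ from $i_0$ to $i_1$. So every $\sigma_j$ has average at most $Cmw^3$ over $i_0\le i<i_1$.

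At these iterates, $\xi_j\le C2^{m-j}(\sigma_j+f_-)$ and $\ell\le Cw^{-2}(B+f_-)$. Inserting these bounds in (B5) gives

$$
D\le w+Cw^{-2}\Big[B+f_-+\sum_{j=0}^m4^{-j}(\sigma_j+f_-)\Big].
$$

The average of $D$ is therefore at most $Cmw$. Since $x$ never decreases and $u$ rises by at most $w$, each of these values of $D$ is at least $D_{i_0}-w$. ∎

### 6. Conclusion

For $i<i_h$, Lemmas 4(b) and 5 give

$$
N\big[\phi(x^{(i+1)})-\phi(x^{(i)})\big]=D_{i+1}-D_i+u_{i+1}-u_i\le Cmw .
$$

Likewise, $N\phi(x^{(0)})=D_0+\omega(0)\le Cmw$. Since $\phi'\ge1/4$, every step that starts in $[0,1/2]$ has length at most $Cmw^2=O(\log^4\kappa/\kappa)$.

At iterate $i_h$, Lemma 5 gives $u\ge N\phi(1/2)-Cmw\ge N/5$. Initially $u\le w$, and each update raises it by at most $52\eta w^3$. Thus

$$
i_h\ge\frac{w^{-4}}{300\,\eta_0}=\Omega(\kappa^2/\log^4\kappa).\qquad∎
$$

## Appendix C: Proof of Theorem 2

Suppose that the previous step ended within $\rho/4$ of the branch, and that the branch now moves by at most $\rho/2$. The perturbation has norm at most $\rho/4$, so training starts within $\rho$ of the new solution. By Lemma 1, $\lceil3/(\eta_0\mu)\rceil=\lceil12M\kappa/\gamma\rceil$ updates restore an error of at most $\rho/4$. The state is then within $\sqrt M\rho/4\le1/8$ of the ground state. It remains to bound the motion of the branch.

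Let $|\Omega\rangle$ be the ground state, with phase chosen so that $\langle\Omega|\Omega'\rangle=0$. Here primes denote $x$-derivatives. Put $\chi=-E_0''$. Nondegenerate perturbation theory gives

$$
\|\Omega'\|\le\kappa/2,\qquad\chi=2\langle\Omega'|H-E_0|\Omega'\rangle\le W\kappa/2,\qquad\chi'=-6\langle\Omega'|H_1-E_0'|\Omega'\rangle .
$$

Moreover, $\gamma|\theta^{*\prime}|^2\le\|\Omega'\|^2\le\chi/(2\Delta)$ and $E_0'=\langle\Omega|H_1|\Omega\rangle$. Hence

$$
|\theta^{*\prime}|\le\frac\kappa{2\sqrt\gamma},\qquad|\theta^{*\prime}|^2\le\frac\chi{2\mu},\qquad|\chi'|\le3\kappa\chi,\qquad\int_0^1\chi\le W. \tag{C1}
$$

**Equal steps.** By (C1), a step of length at most $\gamma/(2M\kappa^{3/2})$ moves the branch by at most $\rho/2$.

**Adaptive steps.** Write $h_k=x_k-x_{k-1}$, and set

$$
h_1=\frac\gamma{11M\kappa^{3/2}},\qquad h_*=\frac1{6\kappa},\qquad\delta=\frac{\mu\rho^2}6 .
$$

Then $W/\delta=24(M\kappa/\gamma)^2$, and the first step is covered by the equal-step bound. Let $\langle H_1\rangle_k$ be the expectation value after step $k$. Choose

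$$
\hat\chi_k=\frac{\langle H_1\rangle_{k-1}-\langle H_1\rangle_k}{h_k},\qquad h_{k+1}^{-2}=2h_*^{-2}+\hat\chi_k/\delta ,
$$

and truncate the last step at $x=1$.

Let $\bar\chi_k$ be the mean of $\chi$ over step $k$. Training each step to parameter error $\varepsilon$ gives $|\hat\chi_k-\bar\chi_k|\le2W\sqrt M\varepsilon/h_k$. We take

$$
\varepsilon=\min\Big\{\frac\rho4,\ \frac{\delta h_1}{2W\sqrt M\,h_*^2}\Big\},
$$

which costs the stated number of updates by Lemma 1. If $h_k\ge h_1$, it follows that

$$
h_*^{-2}+\bar\chi_k/\delta\le h_{k+1}^{-2}\le3h_*^{-2}+\bar\chi_k/\delta\le h_1^{-2}. \tag{C2}
$$

By induction, every untruncated step has length in $[h_1,h_*]$.

By (C1), $\chi$ varies by at most a factor $e$ over two consecutive steps. The squared displacement of the branch in step $k+1$ is therefore at most

$$
\frac{e\,h_{k+1}^2\bar\chi_k}{2\mu}\le\frac{e\delta}{2\mu}<\frac{\rho^2}4 .
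$$

Finally, (C2) shows that each step other than the first and last satisfies

$$
1\le\int_{x_k}^{x_{k+1}}\Big(\frac{\sqrt3}{h_*}+\sqrt{\frac{e\chi}\delta}\Big)dx .
$$

Summing and applying Cauchy–Schwarz gives $K\le2+6\sqrt3\,\kappa+\sqrt{eW/\delta}\le21M\kappa/\gamma$. ∎

## Appendix D: Proof of Theorem 3

On qubits $v,u_1,u_2$, take

$$
H(x)=-w^2X_v-xY_v+S[v-u_1]\big(w^2+S[u_2]\big)+S[v-u_2]\big(w^2+S[u_1]\big),
$$

with $W=7$. The branch is $v=u_1=u_2=\frac12\arctan(x/w^2)$.

After conjugation as in Appendix A.2, $H-E_0$ dominates $w^2$ times a fixed operator, namely the sum of $1-\mathsf T$ over the flip of $v$ and the two swaps. The kernel of this operator consists of the constant functions. So we may take $\Delta=w^2/C$.

The velocities are

$$
\begin{aligned}
\dot u_1&=\sin2(v-u_1)\,(w^2+\sin^2u_2)-\sin^2(v-u_2)\sin2u_1,\\
\dot v&=2x\cos2v-2w^2\sin2v-\textstyle\sum_{i=1}^2\sin2(v-u_i)\,(w^2+\sin^2u_{3-i}),
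\end{aligned}
$$

and symmetrically for $u_2$. Appendix A.3 applies because $\eta|\partial_j^2\mathcal L|\le2\eta W<1$.

For $1\le p\le2$ and $-p\le q\le6$, define the box

$$
\mathcal B(p,q)=\{|u_1|,|u_2|\le pw,\quad qw\le v\le\pi/4+pw\}.
$$

For $x\ge200w^3$, its faces satisfy the following bounds.

- **$u_i=pw$.** Put $s=\sin(v-pw)$. If $s\le0$, then $\dot u_i\le0$. Otherwise $\dot u_i\le2pws(2.5w-0.99s)\le7w^3$. If $q\ge5$, then $s\ge2.99w$ and $\dot u_i\le-2w^3$.
- **$u_i=-pw$.** Both terms of $\dot u_i$ are nonnegative. If $q\ge5$, the first is at least $2w^3$.
- **$v=qw$.** Here $\dot v\ge1.99x-184w^3\ge200w^3$.
- **$v=\pi/4+pw$.** Here $\dot v\le-w^2$.

Let each update take time $\eta$. Training starts in $\mathcal B(1,-1)$. At time $\tau\le w^{-2}/7$, the iterate lies in

$$
\mathcal B\big(1+7w^2\tau,\ \min\{-1+200w^2\tau,\,6\}\big).
$$

Thus $q$ reaches $6$ by time $w^{-2}/20$. From then on, $p$ can be decreased at rate $2w^2$ until it equals $1$. If $r=0$, all iterates consequently have $|u_i|\le2w$.

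If $r\le w$ and each step lasts at least $w^{-2}$, the first step ends in $\mathcal B(1,6)$. A perturbation maps this box into $\mathcal B(2,5)$, and the next step returns the iterate to $\mathcal B(1,6)$.

In both cases the run ends with $|u_i|\le2w$. The ground state of $H(1)$ has $u_i=\pi/4-o(1)$, so the fidelity is at most $1/4+o(1)$. ∎

## Appendix E: Proof of Theorem 4

Write $\lambda=R^{-4}$, $g_j=g(x_j)$ and $p_k(x)=g(x)^{\mathsf T}A_k^{-1}g(x)$.

**Number of points.** The function $p_k$ is continuous, does not increase with $k$, and has $p_k(x_k)<1\le R^2$. Hence the points $x_k$ increase, and $p_K<R^2$ on $[0,1]$ when the procedure stops.

Each point after the first multiplies $\det A_k$ by $1+R^2$. If there were $3d+1$ points, the trace bound on the determinant would give

$$
\lambda^d(1+R^2)^{3d}\le\det A_{3d+1}\le(\lambda+4)^d .
$$

This says $(1+R^2)^3\le1+4R^4$, which is false for $R\ge1$. So $K\le3d$.

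**One step.** Put $V=\Theta-\Theta^*$, and suppose $\|V\|_k\le\varepsilon$. The error $a_j=\Theta g_j-\theta^*(x_j)$ at a training point satisfies $|a_j-Vg_j|\le\varepsilon_0$. Hence $|a_j|\le2\varepsilon\le\rho$. Let $f_j$ be the excess energy at that point. Lemma 1 gives

$$
\langle\nabla f_j,Vg_j\rangle\ge\tfrac43f_j-\varepsilon_0\sqrt{f_j/\eta_0}\ge f_j-\frac{3\varepsilon_0^2}{4\eta_0},
\qquad f_j\ge\tfrac\mu4|Vg_j|^2-\tfrac\mu2\varepsilon_0^2 .
$$

We have $\nabla\mathcal L_k=\sum_j\nabla f_j\,g_j^{\mathsf T}$, and the matrix $(g_i^{\mathsf T}A_k^{-1}g_j)_{i,j\le k}$ is at most the identity. Therefore

$$
\|\nabla\mathcal L_kA_k^{-1}\|_k^2\le\sum_j|\nabla f_j|^2\le\sum_jf_j/\eta_0 .
$$

The projection does not increase the distance to $\Theta^*$. Also $\sum_j|Vg_j|^2\ge\|V\|_k^2-4\lambda\Gamma^2$. The error $V^+$ after one update thus obeys

$$
\begin{aligned}
\|V^+\|_k^2&\le\|V\|_k^2-\eta_0\sum_jf_j+\tfrac32k\varepsilon_0^2\\
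&\le\|V\|_k^2-\tfrac{\eta_0\mu}4\big(\|V\|_k^2-4\lambda\Gamma^2\big)+2k\varepsilon_0^2\\
&\le\|V\|_k^2-\tfrac{\eta_0\mu}4\big(\|V\|_k^2-6\lambda\Gamma^2\big).
\end{aligned}
$$

The last line uses $k\le3d$ and the definition of $\varepsilon_0$.

Since $\lambda\Gamma^2=\varepsilon^2/(16R^2)$, the bound $\|V\|_k\le\varepsilon$ is preserved. After $\lceil4\ln(8R^2)/(\eta_0\mu)\rceil$ updates, $\|V\|_k^2\le8\lambda\Gamma^2=\varepsilon^2/(2R^2)$. Cauchy–Schwarz then gives

$$
|Vg(x)|^2\le\|V\|_k^2\,p_k(x)\le\varepsilon^2/2\qquad\text{whenever }p_k(x)\le R^2. \tag{E1}
$$

**Induction.** Initially, $\|V\|_1^2\le4\lambda\Gamma^2+\varepsilon_0^2\le\varepsilon^2$. When a point is added, (E1) gives $\|V\|_{k+1}^2=\|V\|_k^2+|Vg_{k+1}|^2\le\varepsilon^2$, so the argument repeats. After the last step, (E1) holds on all of $[0,1]$. Therefore

$$
|\Theta g(x)-\theta^*(x)|\le\varepsilon/\sqrt2+\varepsilon_0\le\varepsilon\qquad\text{for every }x\in[0,1].\qquad∎
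$$
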